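\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Nor}{\mathcal N}
\newcommand{\ts}{^{\mathsf T}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Black-box Optimization with Simultaneous Statistical Inference:\\
The Exact Trade-off between Regret and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

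\begin{abstract}
An online experiment that tunes a black-box system is often expected to end with a confidence interval for the optimal performance, and each of its $N$ calls has an opportunity cost. We determine the exact trade-off between the accuracy of the inference and the cumulative regret. Let the mean be smooth and strongly convex in dimension $p$, and let $\sigma^*$ be the noise level at the minimizer. For every $\rho\ge1$, we give an online algorithm with regret $(\rho+o(1))p\sigma^*\sqrt N$ whose studentized performance estimator converges to $Z+\frac w2\chi_p^2$, where $Z$ is standard normal and $w=\rho-\sqrt{\rho^2-1}$. A convolution theorem shows that, in the local minimax sense, no algorithm with this regret does better under any convex loss. In particular, the minimax mean square error is asymptotically $(1+pw^2/2)\sigma^{*2}/N$. The central limit theorem of an oracle who knows the minimizer is attainable if and only if the regret is of larger order than $\sqrt N$. It is compatible with every rate for the minimizer that is slower than $N^{-1/3}$, but not with that rate itself.
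\end{abstract}

\section{Introduction}\label{sec:intro}

When a black-box system is tuned while it operates, the same stream of outputs must locate a good input and tell the decision-maker how well that input performs. Every trial is also a real decision. In an A/B test with a continuous treatment parameter, for example, a perturbed treatment is shown to an actual customer. It is therefore natural to ask how much performance must be given up during the experiment to obtain an accurate confidence interval (CI) at its end.

We use the model of \citet{lian2025}. A call at $\theta$ in a compact convex set $\Theta\subset\R^p$ returns an independent realization of
\begin{equation}\label{eq:model}
Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta ,
\end{equation}
where $\epsilon_\theta$ has mean zero, variance one, and a law that may depend on $\theta$. Let $\theta^*$ minimize $\mu$, and write $\mu^*=\mu(\theta^*)$ and $\sigma^*=\sigma(\theta^*)$. An algorithm makes $N$ calls at points $x_1,\dots,x_N\in\Theta$, each chosen from the past outputs and auxiliary randomness. Its \emph{regret} is
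\[
R_N=\sum_{t=1}^N\E[\mu(x_t)-\mu^*].
\]
An oracle who knows $\theta^*$ has no regret, and its sample mean $T_N$ satisfies
\begin{equation}\label{eq:oracle}
\sqrt N\,(T_N-\mu^*)/\sigma^*\tod\Nor(0,1).
\end{equation}
We call \eqref{eq:oracle} the \emph{oracle central limit theorem} (CLT).

Most methods for the two tasks build on the stochastic approximation schemes of \citet{kiefer1952} and \citet{spall1992}. \citet{mokkadem2007} add $k$ calls at the current iterate to the $2p$ calls of each finite-difference step. They obtain a root-$N$ CLT for $\mu^*$, whose variance is $1+2p/k$ times that of the oracle when all calls are counted. The four-point method of \citet{wu2022} uses every call for both tasks, and its variance ratio is $(k^2+1)^2/(k^2-1)^2$ for a design parameter $k>1$. In both papers the conditions on the perturbation sizes force $R_N/\sqrt N\to\infty$. \citet{lian2025} combine simultaneous perturbation stochastic approximation (SPSA) with exponential smoothing at a constant step size $\gamma$. Their main theorem gives an Ornstein--Uhlenbeck (OU) limit, and from it a fully online CI. After $n$ iterations the variance ratio is $n\gamma/2$, which diverges under their condition $n\gamma>\frac12\log(1/\gamma)$, $\gamma\to0$. \citet{belitser2012} and \citet{akhavan2020} estimate $\mu^*$ at the root-$N$ rate. The latter paper does so with regret $O(\sqrt N)$, the best possible order \citep{shamir2013}, but gives no limit law or CI.

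A second line of work studies the tension between regret and inference in bandits. \citet{simchi2023} find the Pareto-optimal rates for treatment effects. \citet{ma2026} characterize, up to constant factors, the trade-off between regret and CI length for linear functionals of the mean. The optimal performance is a nonlinear functional, and it behaves differently. Regret $O(\sqrt N)$ already permits the oracle rate, so the entire trade-off lies in the constants and in the shape of the limit law. To our knowledge, neither has been determined before.

Our answer is expressed through one family of distributions. For $\rho\in[1,\infty]$, let
\begin{equation}\label{eq:pivot}
w(\rho)=\rho-\sqrt{\rho^2-1},\qquad X_\rho=Z+\frac{w(\rho)}2\chi_p^2,
\end{equation}
where $w(\infty)=0$ and $Z\sim\Nor(0,1)$ is independent of the chi-square variable $\chi^2_p$. The function $w$ is convex and decreasing, and $w(\rho)+1/w(\rho)=2\rho$. Our contributions are as follows.
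\begin{itemize}
\item We give an online algorithm with regret $(\rho+o(1))p\sigma^*\sqrt N$ whose performance estimator has the limit law $X_\rho$ at rate $\sqrt N$ (Theorem~\ref{thm:upper}). The law has no unknown parameters, so it gives CIs with asymptotically exact coverage at the optimal order of regret.
\item We prove a convolution theorem for all adaptive algorithms under a regret constraint (Theorem~\ref{thm:conv}). It shows that our point and interval estimators are locally asymptotically minimax, with exact constants, for every finite $\rho$ (Corollary~\ref{cor:front}).
\item We show that the oracle CLT is attainable exactly when $R_N/\sqrt N\to\infty$. In this regime we also give a horizon-free algorithm with an OU limit, as in \citet{lian2025}, but at the oracle rate and with the oracle variance (Corollary~\ref{cor:fclt}).
\item We show that the oracle CLT can be combined with a parameter error $O(r_N)$ exactly when $N^{1/3}r_N\to\infty$ (Proposition~\ref{prop:theta} and Theorem~\ref{thm:param}).
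\end{itemize}

Several ingredients come from earlier work. Searching first and evaluating afterwards is an old idea, discussed for this problem by \citet{wu2022}. A Newton step with perturbations shaped by an estimated Hessian is used by \citet{yu2024} for simple regret. Our lower bound sharpens the familiar argument that both acquiring and lacking information cost regret \citep{shamir2013,keskin2014}, and its form is modelled on \citet{hajek1970}.

Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:conv} its limit theory. Section~\ref{sec:comp} compares it with all other algorithms. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\section{Algorithm}\label{sec:alg}

The algorithm is online in the sense that each output updates a running mean or variance and is then discarded. It needs no knowledge of the curvature or of the noise level. After an affine change of variables, we assume that $\Theta$ contains the closed unit ball. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_\Theta$ for the projection onto $\Theta$, and $e_1,\dots,e_p$ for the coordinate vectors.

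\subsection{Algorithm description}

The user chooses a budget $N$ and a \emph{regret level} $\rho=\rho_N$ with
\begin{equation}\label{eq:level}
1\le\rho_N=o(N^{1/6}).
\end{equation}
Set $J=\sqrt N/w(\rho_N)$. Then $\rho_N\sqrt N\le J\le2\rho_N\sqrt N$, so $\sqrt N\le J=o(N^{2/3})$. The other tuning constants are
\[
K=\lceil\log^2N\rceil,\quad n_0=\lceil J\rceil,\quad m_0=\lceil J^{4/3}\rceil,\quad h=J^{-2/9},\quad
m=\big\lceil J^{3/2}\log(N/J^{3/2})\big\rceil .
\]
They satisfy
\begin{equation}\label{eq:tuning}
K(n_0+m_0)+m=o(N),\qquad m/J^{3/2}\to\infty,\qquad m=O(J^{3/2}\log N).
\end{equation}
We take $N$ large enough for the stages below to fit in the budget. A requested point outside $\Theta$ is replaced by its projection, and $\bar y(x)$ denotes the mean of a batch of calls at $x$.

A \emph{pilot run} has two parts. The first is SPSA, with the shrunken feasible sets of \citet{flaxman2005}. Let $\theta_0=0$, $a_k=(k+1)^{-6/7}$ and $c_k=(k+1)^{-1/7}$. For $k<n_0$, draw $u_k$ uniformly from the unit sphere, observe $y_k^\pm$ at $\theta_k\pm c_ku_k$, and set
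\begin{equation}\label{eq:spsa}
g_k=\frac{y_k^+-y_k^-}{2c_k}u_k,\qquad
\theta_{k+1}=\Pi_{(1-c_{k+1})\Theta}[\theta_k-a_kg_k].
\end{equation}
In the second part, put $\tilde\theta=\theta_{n_0}$. Make $m_0$ calls at $\tilde\theta$ and at each point $\tilde\theta\pm hu$, where $u$ ranges over the vectors $e_i$ and $e_i+e_j$, $i<j$. Define the symmetric matrix $\tilde H$ by
\[
B(u)=\frac{\bar y(\tilde\theta+hu)+\bar y(\tilde\theta-hu)-2\bar y(\tilde\theta)}{h^2},\qquad
\tilde H_{ii}=B(e_i),\quad \tilde H_{ij}=\frac{B(e_i+e_j)-B(e_i)-B(e_j)}2 .
\]
The run returns $\tilde\theta$, $\tilde H$, and the sample variance $\tilde v$ of the calls at $\tilde\theta$. Sample variances are normalized by the sample size throughout.

Algorithm~\ref{alg:main} takes medians over independent pilot runs, a device of \citet{nemirovski1983}. In its output, $Q_\rho(s)$ is the $s$-quantile of $X_\rho$.

\begin{algorithm}[ht]
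\caption{Optimization and inference at a prescribed regret level}\label{alg:main}
\begin{algorithmic}[1]
\Require budget $N$; regret level $\rho$; confidence level $1-\alpha$.
\State \textbf{Stage 1.} Perform $K$ pilot runs. Let $\theta^\circ,H^\circ,v^\circ$ be the entrywise medians of their outputs.
\State If $H^\circ$ is not positive definite or $v^\circ=0$, reset $(H^\circ,v^\circ)\gets(I,1)$.
\State \textbf{Stage 2.} Set $\sigma^\circ\gets\sqrt{v^\circ}$, $A\gets(H^\circ)^{-1/2}$ and $c\gets\sqrt{\sigma^\circ J/(2m)}$.
\For{$i=1,\dots,p$}
\State Make $m$ calls at each of $x_i^\pm=\theta^\circ\pm cAe_i$, and set $d_i\gets[\bar y(x_i^+)-\bar y(x_i^-)]/(2c)$.
\EndFor
\State $\hat\theta_N\gets\Pi_\Theta[\theta^\circ-Ad]$.
\State \textbf{Stage 3.} Let $n$ be the number of calls left, and set $\mu_0\gets0$, $v_0\gets0$.
\For{$k=0,\dots,n-1$}
\State Observe $y$ at $\hat\theta_N$.
\State $\mu_{k+1}\gets\mu_k+\frac1{k+1}(y-\mu_k)$, \quad $v_{k+1}\gets v_k+\frac1{k+1}\big[\frac k{k+1}(y-\mu_k)^2-v_k\big]$.
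\EndFor
\Ensure $\hat\theta_N$, $\hat\mu_N=\mu_n$, $\hat v_N=v_n$, and the CI
\Statex \qquad $I_N=\Big[\hat\mu_N-Q_\rho(1-\tfrac\alpha2)\sqrt{\hat v_N/N},\ \ \hat\mu_N-Q_\rho(\tfrac\alpha2)\sqrt{\hat v_N/N}\Big]$.
\end{algorithmic}
\end{algorithm}

The memory requirement is $O(p^2\log^2N)$ numbers in Stage~1 and $O(p^2)$ afterwards. The outputs $\hat\mu_N$ and $\hat v_N$ are the sample mean and variance of Stage~3.

\subsection{On the estimators}

This subsection is motivation only and is not used in the proofs.

\subsubsection*{Why the bias is calibrated rather than removed.}
When the regret is of order $\sqrt N$, the optimality gap $\mu(\hat\theta_N)-\mu^*$ is as large as the sampling error. Earlier root-$N$ CLTs pay more regret to make this gap vanish. We instead make its distribution known. Perturbing along the columns of $A$ makes the error of $\hat\theta_N$ isotropic in the metric of the Hessian. Scaling $c$ by the estimated noise level then gives a gap of about $\sigma^*\chi_p^2/(2J)$, whatever the Hessian is.

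\subsubsection*{Why Stage 2 is short.}
Both the cost and the information of Stage~2 depend on $m$ and $c$ through $mc^2$. We may therefore use wide perturbations for a vanishing fraction of the budget, and leave almost every call for evaluation. Stage~2 costs about $p\sigma^*J/2$ and Stage~3 about $p\sigma^*N/(2J)$. The sum is $\rho p\sigma^*\sqrt N$ by the choice of $J$.

\section{Convergence Analysis}\label{sec:conv}

Fix $0<\lambda\le L$ and $q>2$. Let $\M$ be the class of black-boxes \eqref{eq:model} that satisfy the following conditions.

\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}[label=\textbf{A\arabic*},itemsep=0pt]
\item\label{A1}
(a) $\lambda I\preceq\nabla^2\mu\preceq LI$ on $\Theta$, and $\nabla^2\mu$ is $L$-Lipschitz.\\
(b) The ball of radius $\lambda$ about $\theta^*$ lies in $\Theta$.\\
(c) $\sigma$ is $L$-Lipschitz, $0\le\sigma\le L$, and $\sigma^*\ge\lambda$.
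\item\label{A2} $\E|\epsilon_\theta|^q\le L$ for all $\theta\in\Theta$.
\end{enumerate}

\begin{remark}
Every model allowed by \citet{lian2025} with $\sigma^*>0$ satisfies \ref{A1} for some constants. Assumption \ref{A2} is the moment condition that they impose in their analysis of coverage probabilities.
\end{remark}

Write $H=\nabla^2\mu(\theta^*)$. Constants $C$ depend only on $p,\Theta,\lambda,L,q$. In Lemma~\ref{lem:pilot}, Proposition~\ref{prop:theta} and Theorem~\ref{thm:upper}, the black-box may be any member of $\M$ and \emph{may change with $N$}, so the conclusions are uniform over $\M$. We call a sequence \emph{negligible} if it is $o(N^{-k})$ for every $k$.

\begin{lemma}\label{lem:pilot}
Suppose \ref{A1}--\ref{A2} and \eqref{eq:level} hold. The regret of Stage~1 is $o(J)$. Moreover, there is a deterministic sequence $\varepsilon_N\to0$ such that the event
\[
G=\big\{\|\theta^\circ-\theta^*\|\le CJ^{-2/7},\ \ \|H^\circ-H\|\le CJ^{-2/9},\ \ |v^\circ-\sigma^{*2}|\le\varepsilon_N\big\}
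\]
fails with negligible probability.
\end{lemma}

\begin{proposition}\label{prop:theta}
Suppose \ref{A1}--\ref{A2} and \eqref{eq:level} hold. Then $\Xi_N=\sqrt{J/\sigma^*}\,H^{1/2}(\hat\theta_N-\theta^*)$ is bounded in $L^q$ and converges in distribution to $\Nor(0,I)$. Furthermore,
\[
\E\|\hat\theta_N-\theta^*\|^2=O\Big(\frac1{\rho_N\sqrt N}\Big),\qquad
R_N=(1+o(1))\,\rho_N\,p\,\sigma^*\sqrt N .
\]
\end{proposition}

\noindent The proofs are in Appendices~\ref{app:pilot} and~\ref{app:theta}.

\subsection{Weak convergence of the performance estimator}

\begin{theorem}\label{thm:upper}
Suppose \ref{A1}--\ref{A2} and \eqref{eq:level} hold, and $\rho_N\to\rho\in[1,\infty]$. Then
\[
\frac{\sqrt N(\hat\mu_N-\mu^*)}{\sigma^*}\tod X_\rho,\qquad
\frac{\hat v_N}{\sigma^{*2}}\stackrel{\Prob}{\longrightarrow}1,
\]
and both sequences are bounded in $L^{q/2}$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:upper}.

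\begin{remark}\label{rem:oracle}
If $\rho_N\to\infty$, the limit is the oracle CLT, and the divergence may be arbitrarily slow. At the other end of \eqref{eq:level}, let $N^{1/3}r_N\to\infty$ and take $\rho_N=\max\{\log N,\,r_N^{-2}N^{-1/2}\}$ for large $N$. Then the oracle CLT holds, and the root mean square error (RMSE) of $\hat\theta_N$ is $O(r_N)$.
\end{remark}

\subsection{Confidence intervals and a horizon-free version}

\begin{corollary}\label{cor:ci}
Under \eqref{eq:level}, $\sup_{\M}|\Prob(\mu^*\in I_N)-(1-\alpha)|\to0$.
\end{corollary}

\begin{proof}
Take any sequence in $\M$ and any subsequence along which $\rho_N\to\rho\in[1,\infty]$. The law of $X_\rho$ has a positive density, so $Q_{\rho_N}(s)\to Q_\rho(s)$ for $0<s<1$. Theorem~\ref{thm:upper} and Slutsky's theorem show that the coverage tends to $1-\alpha$ along this subsequence.
\end{proof}

In the oracle regime, the budget need not be known. Let $\omega\ge1$ be any nondecreasing function with $\omega(n)\to\infty$. Run Algorithm~\ref{alg:main} in consecutive epochs $j=j_0,j_0+1,\dots$, with budget $2^j$ and level $\min\{\omega(2^{j-1}),2^{j/7}\}$. Here $j_0$ is large enough for the stages to fit. Let $\bar\mu_n$ and $\bar v_n$ be the running mean and variance of all Stage~3 outputs among the first $n$ calls.

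\begin{corollary}\label{cor:fclt}
For every black-box in $\M$, this algorithm has regret $R_n=O(\omega(n)\sqrt n)$. As $N\to\infty$, the processes
\[
U_N(s)=\sqrt{n/\bar v_n}\,(\bar\mu_n-\mu^*),\qquad n=\lfloor Ne^s\rfloor,
\]
converge weakly, on every compact interval of $s$, to the stationary solution of $dU=-\frac12U\,ds+dW$, where $W$ is a standard Wiener process. In particular, $U_N(0)\tod\Nor(0,1)$.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:fclt}.

\section{Comparative Analysis}\label{sec:comp}

We now compare Algorithm~\ref{alg:main} with every adaptive algorithm, including those that store all their data. An algorithm may depend on $N$, and a \emph{statistic} is any function of its data and auxiliary randomness.

Fix a black-box $P_0\in\M$ with standard normal noise, mean $\mu^0$ and optimal performance $\mu^{0*}$. Let $\U(\delta)$ consist of the black-boxes with the same noise, the same function $\sigma$, and a mean $\mu^0+g$ with $\|g\|_{C^3}\le\delta$. Here $\|g\|_{C^3}$ is the largest supremum norm on $\Theta$ of $g$ and its first three derivatives. For some $\delta_0>0$, all members of $\U(\delta_0)$ satisfy \ref{A1} with constants $(\lambda/2,2L)$. The results of Section~\ref{sec:conv} therefore hold on $\U(\delta_0)$, with $q$ as large as we like.

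Put $\U_N=\U(N^{-1/5})$. In this section $\sigma^*$ denotes the value at $P_0$; it differs by $O(N^{-1/5})$ from the value at any member of $\U_N$. We say that an algorithm has \emph{regret level at most $\rho$} if
\begin{equation}\label{eq:budget}
\limsup_{N\to\infty}\ \sup_{\U_N}\frac{R_N}{p\sigma^*\sqrt N}\le\rho .
\end{equation}
Algorithm~\ref{alg:main} with $\rho_N\equiv\rho$ satisfies \eqref{eq:budget}, by Proposition~\ref{prop:theta}. For a statistic $T_N$, write
\[
\mathrm{err}(T_N)=\sqrt N(T_N-\mu^*)/\sigma^*,
\]
where $\mu^*$ belongs to the black-box that generates the data.

\subsection{A convolution theorem under a regret constraint}

The next theorem shows that the chi-square term in \eqref{eq:pivot} is present in the error of every estimator. An algorithm can only randomize its regret level and add further error.

\begin{theorem}\label{thm:conv}
For all large $N$ there is a prior $\pi_N$ on $\U_N$, depending only on $P_0$ and $N$, with the following property. Let an algorithm have regret level at most $\rho<\infty$, and let $T_N$ be a statistic with $|T_N-\mu^{0*}|\le1$. Then $\rho\ge1$, and there are integrable random variables $(\varrho_N,\tau_N)$, independent of $(Z,\chi^2_p)$, such that
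\[
\varrho_N\ge1,\qquad \E\varrho_N\le\rho,
\]
and the $1$-Wasserstein distance between the law of $\mathrm{err}(T_N)$ under $\pi_N$ and the law of
\begin{equation}\label{eq:conv}
Y_N=Z+\frac{w(\varrho_N)}2\chi_p^2+\tau_N
\end{equation}
tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The restriction on $T_N$ is harmless, because clipping $T_N$ to $[\mu^{0*}-1,\mu^{0*}+1]$ moves it towards $\mu^*$ for every member of $\U_N$.

Call $\ell:\R\to[0,\infty)$ a \emph{loss} if it is convex, has at most polynomial growth, vanishes at $0$, and tends to infinity at $\pm\infty$. For an interval $[T',T'']$, the interval score \citep{gneiting2007} adds penalties for missing the target to the length:
\[
\mathrm{IS}=(T''-T')+\tfrac2\alpha(T'-\mu^*)_++\tfrac2\alpha(\mu^*-T'')_+ .
\]
For $z>0$, define
\[
\Gamma_z(\rho)=\max_{\tau\in\R}\Prob(|X_\rho-\tau|\le z),\qquad
\bar\Gamma_z(\rho)=\sup\{\E\,\Gamma_z(\varrho):\ \varrho\ge1\text{ random},\ \E\varrho\le\rho\}.
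\]

\begin{corollary}\label{cor:front}
Let $1\le\rho<\infty$, and consider all algorithms with regret level at most $\rho$ and all statistics.
\begin{enumerate}[label=(\roman*)]
\item For every loss $\ell$,
\[
\liminf_{N\to\infty}\ \sup_{\U_N}\E\,\ell(\mathrm{err}(T_N))\ \ge\ \min_{\tau\in\R}\E\,\ell(X_\rho-\tau).
\]
Algorithm~\ref{alg:main} attains the bound with $T_N=\hat\mu_N-\tau_\ell\sqrt{\hat v_N/N}$, where $\tau_\ell$ is a minimizer on the right. In particular, the minimax mean square error is asymptotically
\begin{equation}\label{eq:mse}
\frac{\sigma^{*2}}N\Big[1+\frac p2\big(\rho-\sqrt{\rho^2-1}\big)^2\Big].
\end{equation}
\item The interval $I_N$ of Algorithm~\ref{alg:main} minimizes $\liminf_N\sup_{\U_N}\sqrt N\,\E[\mathrm{IS}]$.
\item For every $z>0$,
\[
\limsup_{N\to\infty}\ \inf_{\U_N}\Prob(|\mathrm{err}(T_N)|\le z)\ \le\ \bar\Gamma_z(\rho)\ <\ \Prob(|Z|\le z).
\]
The value $\bar\Gamma_z(\rho)$ is approached arbitrarily closely by running Algorithm~\ref{alg:main} at a randomly drawn level.
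\item Whatever the algorithm, if the oracle CLT holds along every sequence of black-boxes $P_N\in\U_N$, then $\sup_{\U_N}R_N/\sqrt N\to\infty$.
\end{enumerate}
\end{corollary}

\noindent The proof is in Appendix~\ref{app:front}.

\begin{remark}
At $\rho=1$, the bracket in \eqref{eq:mse} equals $1+p/2$. It falls to $1+p/8$ at $\rho=5/4$ and to $1+p/50$ at $\rho=13/5$. Thus $25\%$ more regret removes three quarters of the excess error.
\end{remark}

\begin{remark}
These are minimax bounds, proved for the Gaussian members of the class. They do not exclude superefficiency at a single black-box, or gains from a known non-Gaussian noise law. Conversely, Theorem~\ref{thm:upper} shows that the risk in (i) is attained on all of $\M$ when $\ell(x)=O(|x|^s)$ for some $s<q/2$.
\end{remark}

\subsection{The rate of the parameter vector}

For optimization alone, the minimax rate under \ref{A1} is $N^{-1/3}$ \citep{polyak1990,yu2024}, and \citet{lian2025} retain it. Remark~\ref{rem:oracle} misses it by an arbitrarily slowly growing factor. This loss cannot be avoided. A conflict of a different kind between the minimizer and the minimum, for convex regression without adaptive sampling, was found by \citet{cai2024}.

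\begin{theorem}\label{thm:param}
Fix $\delta\in(0,\delta_0]$. Suppose that an algorithm and a statistic $T_N$ satisfy the oracle CLT \eqref{eq:oracle} along every sequence $P_N\in\U(\delta)$, with $\mu^*$ and $\sigma^*$ those of $P_N$. Then, for every estimator $\check\theta_N$ based on the same data and every $B>0$,
\[
\liminf_{N\to\infty}\ \sup_{\U(\delta)}\Prob\big(\|\check\theta_N-\theta^*\|\ge BN^{-1/3}\big)\ge\tfrac12 .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:param}.

\subsection*{Summary}

Table~\ref{tab:sum} collects the guarantees. In the first three rows, the regret entry is the order of the sum of the squared perturbation sizes, which bounds the regret from below by strong convexity.

\begin{table}[ht]
\centering\small
\caption{Guarantees with $N$ calls. The variance ratio is that of the limit law to that of the oracle. The first and third rows use perturbation sizes of order $n^{-1/6}$ at iteration $n$, and the second uses $n^{-\nu}$ with $1/6<\nu<1/4$.}\label{tab:sum}
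\begin{tabular}{lccc}
\toprule
Method & Variance ratio & Regret & Parameter error\\
\midrule
\citet{lian2025} & $n\gamma/2\to\infty$ & $N^{2/3}$ & $N^{-1/3}$\\
\citet{wu2022} & $(k^2+1)^2/(k^2-1)^2$ & $N^{1-2\nu}$ & $N^{\nu-1/2}$\\
\citet{mokkadem2007} & $1+2p/k$ & $N^{2/3}$ & $N^{-1/3}$\\
\citet{akhavan2020} & no limit law & $O(\sqrt N)$ & $N^{-1/4}$\\
\midrule
Algorithm~\ref{alg:main}, fixed $\rho$ & $1+p\,w(\rho)^2/2$ & $\rho p\sigma^*\sqrt N$ & $N^{-1/4}$\\
Algorithm~\ref{alg:main}, $\rho_N\to\infty$ & $1$ & $\rho_Np\sigma^*\sqrt N$ & $N^{-1/4}\rho_N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have identified the best asymptotic accuracy for the optimal performance at every regret level of order $\sqrt N$, together with an online algorithm that attains it. The optimal limit law is a normal variable plus a scaled chi-square variable. It reduces to the oracle law exactly when the regret is of larger order than $\sqrt N$.

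Our results are asymptotic, and we report no simulations. The constants of Stage~1 were chosen to keep the proofs short and are too conservative for moderate budgets. Any pilot that uses $o(N)$ calls and satisfies Lemma~\ref{lem:pilot} can replace it. It remains open to find (i) the exact trade-off at finite $\rho$ when the budget is unknown, (ii) lower bounds for specific non-Gaussian outputs, and (iii) the corresponding theory when the minimizer is not unique.

\appendix

\section{Auxiliary Lemmas}

We use three classical inequalities. Let $\bar\epsilon$ be the mean of $n$ i.i.d.\ variables $\epsilon_i$ with mean zero, variance one and $\E|\epsilon_i|^q\le L$, and let $\Phi$ be the standard normal distribution function. The Marcinkiewicz--Zygmund and Berry--Esseen inequalities \citep{petrov1995} give
\begin{equation}\label{eq:classical}
\E|\sqrt n\,\bar\epsilon|^q\le C,\qquad
\sup_x|\Prob(\sqrt n\,\bar\epsilon\le x)-\Phi(x)|\le Cn^{1-\min(q,3)/2}.
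\end{equation}
For martingale differences $\zeta_i$ and $1\le r\le2$, we have $\E|\sum_i\zeta_i|^r\le2\sum_i\E|\zeta_i|^r$ \citep{vonbahr1965}. Taking $r=\min(q/2,2)>1$ gives
\begin{equation}\label{eq:vbe}
\E\Big|\frac1n\sum_{i=1}^n(\epsilon_i^2-1)\Big|\le Cn^{1/r-1}.
\end{equation}

The next lemma is the reason why neither an anisotropic nor an off-centre design can improve on Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:factor}
Let $\Sigma$ be a positive definite $p\times p$ matrix, $D\in\R^p$ and $\xi\sim\Nor(0,I)$. Put $\varrho=\tr(\Sigma+\Sigma^{-1})/(2p)$. Then $\varrho\ge1$ and
\[
V:=\tfrac12\|D+\Sigma^{1/2}\xi\|^2\ \stackrel d=\ \frac{w(\varrho)}2\chi_p^2+V',
\]
where $V'\ge0$ is independent of $\chi_p^2$ and has a law that depends continuously on $(\Sigma,D)$.
\end{lemma}

\begin{proof}
By rotation, assume $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$. Let $j=p^{-1}\sum_i1/s_i$. The arithmetic--harmonic mean inequality gives $\varrho\ge(j+1/j)/2\ge1$. The solutions of $(x+1/x)/2=\varrho$ are $w(\varrho)$ and $1/w(\varrho)$, so $j\le1/w(\varrho)$. For $u\ge0$, Gaussian integration and Frullani's formula give
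\[
-\log\E e^{-uV}=\sum_{i=1}^p\Big[\frac{\log(1+us_i)}2+\frac{uD_i^2}{2(1+us_i)}\Big]
=\int_0^\infty(1-e^{-ux})\nu(x)\,dx,
\]
where
\[
\nu(x)=\sum_{i=1}^p\Big[\frac1{2x}+\frac{D_i^2}{2s_i^2}\Big]e^{-x/s_i}.
\]
The same formula for $\frac12w(\varrho)\chi_p^2$ has the density $\nu_0(x)=\frac p{2x}e^{-x/w(\varrho)}$. By Jensen's inequality,
\[
\nu(x)\ge\frac p{2x}e^{-jx}\ge\nu_0(x).
\]
Thus $\nu-\nu_0$ is nonnegative and has a finite first moment. It follows that $\exp\{-\int(1-e^{-ux})(\nu-\nu_0)\,dx\}$ is the Laplace transform of a nonnegative infinitely divisible variable $V'$ \citep{sato1999}. This transform is the ratio of the other two, so it is continuous in $(\Sigma,D)$.
\end{proof}

\section{Proofs}

Throughout, $N$ is large. Assumption \ref{A1} gives $\mu(x)-\mu^*\le\frac L2\|x-\theta^*\|^2$. When $x\pm u\in\Theta$, it also gives
\begin{equation}\label{eq:taylor}
\mu(x\pm u)=\mu(x)\pm u\ts\nabla\mu(x)+\tfrac12u\ts\nabla^2\mu(x)u+O(\|u\|^3).
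\end{equation}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Consider one pilot run, and let $\psi_k=\theta_k-\theta^*$. Since $\theta_k\in(1-c_k)\Theta$ and $\Theta$ contains the unit ball, the ball of radius $c_k$ about $\theta_k$ lies in $\Theta$. Hence no SPSA query is projected. The same holds in the second part of the run, because $\sqrt2h\le c_{n_0}$. By \ref{A1}(b), there is $k_0\le C$ such that $\theta^*\in(1-c_k)\Theta$ for $k\ge k_0$.

By \eqref{eq:taylor} and $\E u_ku_k\ts=I/p$,
\[
\|\E[g_k\mid\theta_k]-p^{-1}\nabla\mu(\theta_k)\|\le Cc_k^2,\qquad \E[\|g_k\|^2\mid\theta_k]\le Cc_k^{-2}.
\]
The projection is nonexpansive and $\psi_k\ts\nabla\mu(\theta_k)\ge\lambda\|\psi_k\|^2$. For $k\ge k_0$, therefore,
\begin{align*}
\E\|\psi_{k+1}\|^2
&\le(1-2\lambda a_k/p)\E\|\psi_k\|^2+Ca_kc_k^2\,\E\|\psi_k\|+Ca_k^2c_k^{-2}\\
&\le(1-\lambda a_k/p)\E\|\psi_k\|^2+C_1a_k(k+1)^{-4/7}.
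\end{align*}
The last step uses Young's inequality and $c_k^4=a_kc_k^{-2}=(k+1)^{-4/7}$. Enlarge $k_0$ so that $2/(k+1)\le\lambda a_k/p\le1$ for $k\ge k_0$. If $\E\|\psi_k\|^2\le C_2(k+1)^{-4/7}$ with $C_2\ge2pC_1/\lambda$, then
\[
\E\|\psi_{k+1}\|^2\le C_2\Big(1-\frac{\lambda a_k}{2p}\Big)(k+1)^{-4/7}
\le C_2\Big(1-\frac1{k+1}\Big)(k+1)^{-4/7}\le C_2(k+2)^{-4/7}.
\]
Since $\Theta$ is bounded, induction gives $\E\|\psi_k\|^2\le C(k+1)^{-4/7}$ for all $k$. In particular, $\E\|\tilde\theta-\theta^*\|^2\le CJ^{-4/7}$.

Conditioning on $\tilde\theta$ and using \eqref{eq:taylor}, we obtain
\[
\E|B(u)-u\ts Hu|\le C\big(h+\E\|\tilde\theta-\theta^*\|+h^{-2}m_0^{-1/2}\big)\le CJ^{-2/9}.
\]
By \eqref{eq:vbe} and \ref{A1}(c),
\[
\E|\tilde v-\sigma^{*2}|\le C\big(m_0^{1/r-1}+J^{-2/7}\big)=:\varepsilon_N/4 .
\]
By Markov's inequality, each scalar output of a run is within four times its $L^1$ bound of its target with probability at least $3/4$. By Hoeffding's inequality, the median of $K$ independent copies is that close except with probability $e^{-K/8}$, which is negligible. A union bound over the entries proves the claim about $G$. When these bounds hold, the reset in line~2 is not triggered.

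Finally, the regret of one run is at most
\[
C\sum_{k<n_0}\big(\E\|\psi_k\|^2+c_k^2\big)+Cm_0\big(J^{-4/7}+h^2\big)\le C\big(J^{5/7}+J^{8/9}\big),
\]
and $KJ^{8/9}=o(J)$. \qed

\subsection{Proof of Proposition~\ref{prop:theta}}\label{app:theta}

Condition on Stage~1 and work on $G$. All $O$ and $o$ terms below are uniform on $G$. We have $\|A\|\le C$, $H^{1/2}A\to I$ and $\sigma^\circ/\sigma^*\to1$. By \eqref{eq:tuning}, $c^2=o(J^{-1/2})$. Hence $\|x_i^\pm-\theta^*\|\to0$, and no query of Stage~2 is projected. By \eqref{eq:taylor},
\[
d=A\nabla\mu(\theta^\circ)+O(c^2)-\sqrt{\sigma^*/J}\;\xi_N,\qquad
\xi_{N,i}=\frac{\sigma(x_i^-)\sqrt m\,\bar\epsilon_i^--\sigma(x_i^+)\sqrt m\,\bar\epsilon_i^+}{\sqrt{2\sigma^\circ\sigma^*}},
\]
where $\bar\epsilon_i^\pm$ are the conditionally independent batch means of the noise. By \eqref{eq:classical}, the conditional law of $\xi_N$ has a bounded $q$th moment and tends to $\Nor(0,I)$, uniformly on $G$.

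Put $\psi=\theta^\circ-\theta^*$. Since $\nabla\mu(\theta^\circ)=H\psi+O(\|\psi\|^2)$ and $A^2=(H^\circ)^{-1}$,
\[
\|\psi-A^2\nabla\mu(\theta^\circ)\|\le C\big(\|H^\circ-H\|\,\|\psi\|+\|\psi\|^2\big)
\le C\big(J^{-32/63}+J^{-4/7}\big)=o(J^{-1/2}).
\]
The unprojected Newton point $\theta'=\theta^\circ-Ad$ therefore satisfies
\[
\sqrt{J/\sigma^*}\,H^{1/2}(\theta'-\theta^*)=H^{1/2}A\,\xi_N+o(1).
\]
We have $\|\hat\theta_N-\theta^*\|\le\|\theta'-\theta^*\|$. By \ref{A1}(b), $\hat\theta_N=\theta'$ with probability tending to one. Off $G$, $\|\Xi_N\|\le C\sqrt J$, and $\Prob(G^c)$ is negligible. This proves the assertions about $\Xi_N$ and the mean square error.

Let $\Delta_N=\mu(\hat\theta_N)-\mu^*$. By \eqref{eq:taylor}, $J\Delta_N/\sigma^*=\frac12\|\Xi_N\|^2(1+O(\|\hat\theta_N-\theta^*\|))$. Hence
\begin{equation}\label{eq:gap}
J\Delta_N/\sigma^*\tod\tfrac12\chi_p^2,\qquad \limsup_N\E(J\Delta_N)^{q/2}<\infty .
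\end{equation}
As $q/2>1$, the means converge to $p/2$. By \eqref{eq:tuning}, $n/N\to1$, so the regret of Stage~3 is $(1+o(1))p\sigma^*N/(2J)$.

On $G$, \eqref{eq:taylor} shows that the sum of the gaps in Stage~2 equals
\[
2pm\,[\mu(\theta^\circ)-\mu^*]+mc^2\tr\big(A\nabla^2\mu(\theta^\circ)A\big)+O(mc^3)
=O(J^{13/14}\log N)+(1+o(1))\frac{p\sigma^*J}2 .
\]
The contribution of $G^c$ is at most $CN\Prob(G^c)$. Adding the three stages gives
\[
R_N=(1+o(1))\frac{p\sigma^*}2\Big(J+\frac NJ\Big),
\]
and $J+N/J=2\rho_N\sqrt N$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\epsilon_1,\dots,\epsilon_n$ be the noise variables of Stage~3. Since $\sqrt N/J=w(\rho_N)$,
\[
\frac{\sqrt N(\hat\mu_N-\mu^*)}{\sigma^*}
=w(\rho_N)\frac{J\Delta_N}{\sigma^*}+\frac{\sigma(\hat\theta_N)}{\sigma^*}\sqrt{\frac Nn}\;\sqrt n\,\bar\epsilon .
\]
Given $\hat\theta_N$, the $\epsilon_i$ are i.i.d., and \eqref{eq:classical} holds with constants that do not depend on $\hat\theta_N$. Together with \eqref{eq:gap}, this shows that $(J\Delta_N/\sigma^*,\sqrt n\,\bar\epsilon)$ converges jointly to the independent pair $(\frac12\chi^2_p,Z)$. Also $\sigma(\hat\theta_N)/\sigma^*\to1$ in probability and $n/N\to1$. The limit law follows, and the moment bound follows from \eqref{eq:classical} and \eqref{eq:gap}.

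Next, $\hat v_N=\sigma^2(\hat\theta_N)\big(n^{-1}\sum_i\epsilon_i^2-\bar\epsilon^{\,2}\big)$. Consistency follows from \eqref{eq:classical} and \eqref{eq:vbe}. Boundedness in $L^{q/2}$ follows from Minkowski's inequality and \ref{A2}. \qed

\subsection{Proof of Corollary~\ref{cor:fclt}}\label{app:fclt}

The levels diverge and satisfy \eqref{eq:level}. An epoch $j>j_0$ that has begun by time $n$ has $2^{j-1}\le n$. Proposition~\ref{prop:theta} thus gives
\[
R_n=O\Big(1+\sum_{2^{j-1}\le n}\omega(2^{j-1})2^{j/2}\Big)=O(\omega(n)\sqrt n).
\]

Let $\mathcal T_n$ be the deterministic set of Stage~3 times up to $n$. Stages~1 and~2 take $o(2^j)$ calls in epoch $j$, so $|\mathcal T_n|/n\to1$. Write
\[
|\mathcal T_n|(\bar\mu_n-\mu^*)=B_n+M_n,\qquad
B_n=\sum_{t\in\mathcal T_n}[\mu(x_t)-\mu^*],\quad M_n=\sum_{t\in\mathcal T_n}\sigma(x_t)\epsilon_t .
\]
By \eqref{eq:gap}, epoch $j$ adds $o(2^{j/2})$ to $\E B_n$, so $\E B_n=o(\sqrt n)$. As $B_n$ is nondecreasing, $B_{\lfloor Nt\rfloor}/\sqrt N\to0$ in probability, uniformly for bounded $t$.

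The martingale $M_n$ has increments with bounded $q$th moments. By Proposition~\ref{prop:theta} and \ref{A1}(c), its predictable quadratic variation satisfies $\langle M\rangle_n/n\to\sigma^{*2}$ in $L^1$. These are the Lindeberg and variance conditions of the martingale functional CLT \citep[Theorem~18.2]{billingsley1999}. Hence $M_{\lfloor N\cdot\rfloor}/(\sigma^*\sqrt N)$ converges weakly to a standard Wiener process $W_0$.

Apply the von Bahr--Esseen inequality to the martingale differences $\sigma^2(x_t)(\epsilon_t^2-1)$. Together with $\E B_n=o(n)$ and the boundedness of the gaps, it gives
\[
\frac1n\sum_{t\in\mathcal T_n}(y_t-\mu^*)^2\to\sigma^{*2}\quad\text{in }L^1 ,
\]
where $y_t$ is the output at time $t$. These sums are monotone in $n$, so the convergence in probability is uniform over $n=\lfloor Ne^s\rfloor$ with $s$ in a compact interval. The same is then true of $\bar v_n\to\sigma^{*2}$. It follows that $U_N$ converges weakly to $s\mapsto e^{-s/2}W_0(e^s)$, which is the stated OU process. \qed

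\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Subtract a constant and make an affine change of variables so that, for $P_0$,
\[
\theta^*=0,\qquad \mu^0(0)=0,\qquad \nabla^2\mu^0(0)=I .
\]
This changes $C^3$ norms by at most a constant factor. Constants may now depend on $P_0$. Fix a smooth function $\varphi:\R^p\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$.

\paragraph{Step 1: the prior.}
Let
\[
\Lambda=\log N,\qquad r=1/\Lambda,\qquad \underline\sigma=\min_{\|x\|\le r}\sigma(x),\qquad \kappa=\underline\sigma^{1/2}N^{-1/4}.
\]
Then $\underline\sigma\to\sigma^*$. Draw independent $a\sim\Nor(0,\Lambda^2)$ and $b\sim\Nor(0,\Lambda I)$, and run the algorithm on the Gaussian black-box with mean
\[
\mu_{a,b}(x)=\mu^0(x)+\varphi(x/r)\,(\kappa^2a-\kappa\,b\ts x).
\]
The event $\mathcal E=\{|a|+\|b\|\le\Lambda^3\}$ fails with negligible probability. On $\mathcal E$, we have $\|\mu_{a,b}-\mu^0\|_{C^3}\le C\Lambda^6N^{-1/4}$, so the black-box lies in $\U_N$. Let $\pi_N$ be its conditional law given $\mathcal E$.

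The estimates in the rest of this step are uniform on $\mathcal E$. The cutoff equals one near $\kappa b$, so
\[
\nabla\mu_{a,b}(\kappa b)=O(\kappa^2\Lambda^6),\qquad
\mu_{a,b}(\kappa b)=\kappa^2\big(a-\tfrac12\|b\|^2\big)+O(\kappa^3\Lambda^9).
\]
By strong convexity, the minimizer and the minimum of $\mu_{a,b}$ satisfy
\begin{equation}\label{eq:minab}
\theta^*_{a,b}=\kappa b+O(\kappa^2\Lambda^6),\qquad
\mu^*_{a,b}=\kappa^2\big(a-\tfrac12\|b\|^2+o(1)\big).
\end{equation}
Define $\tilde x=x/\kappa$ if $\|x\|\le r$, and $\tilde x=0$ otherwise. We claim that, uniformly in $x\in\Theta$,
\begin{equation}\label{eq:gapab}
\mu_{a,b}(x)-\mu^*_{a,b}\ge\kappa^2\big[(1-Cr)\tfrac12\|\tilde x-b\|^2-o(1)\big].
\end{equation}
For $\|x\|\le r$, this follows from \eqref{eq:minab}, from $\nabla^2\mu_{a,b}\succeq(1-Cr)I$ on that ball, and from $\|u-v\|^2\ge(1-r)\|u\|^2-\|v\|^2/r$. For $\|x\|>r$, the left side is at least $r^2/C$, which exceeds $\kappa^2\Lambda^6\ge\kappa^2\|b\|^2$.

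Put $\mathcal R=\frac1{2N}\sum_{t=1}^N\|\tilde x_t-b\|^2$. We always have $\mathcal R\le\kappa^{-2}+\|b\|^2$, so $\mathcal E^c$ contributes a negligible amount to its mean. Since $N\kappa^2=\underline\sigma\sqrt N$, \eqref{eq:gapab} and \eqref{eq:budget} give
\begin{equation}\label{eq:Rbound}
\E\mathcal R\le p\rho+o(1).
\end{equation}

\paragraph{Step 2: a more informative linear experiment.}
Let $\eta_t,\eta_t'$ be independent standard normal variables. We may generate the $t$th output as
\begin{align*}
\tilde y_t&=a-b\ts\tilde x_t+\sqrt N\,\eta_t,\\
y_t&=\mu^0(x_t)+\varphi(x_t/r)\kappa^2\tilde y_t+\big[\sigma^2(x_t)-\varphi^2(x_t/r)\underline\sigma^2\big]^{1/2}\eta'_t .
\end{align*}
Indeed, given $(a,b)$ and the past, $y_t$ has the law $\Nor(\mu_{a,b}(x_t),\sigma^2(x_t))$. Let $\mathcal G$ be generated by all $\tilde y_t$, all $\eta'_t$, and the auxiliary randomness of the algorithm. Then $T_N$ is $\mathcal G$-measurable. Each $x_t$ is determined by the earlier $\tilde y$'s and by variables independent of $(a,b)$ and the $\eta_t$. The density of $(a,b)$ given $\mathcal G$, under the untruncated Gaussian prior, is therefore proportional to
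\[
\exp\Big\{-\frac1{2N}\sum_{t=1}^N(\tilde y_t-a+b\ts\tilde x_t)^2-\frac{a^2}{2\Lambda^2}-\frac{\|b\|^2}{2\Lambda}\Big\}.
\]
Define
\[
\beta=1+\Lambda^{-2},\quad \bar x=\frac1{\beta N}\sum_t\tilde x_t,\quad
S=\frac1N\sum_t\tilde x_t\tilde x_t\ts-\beta\bar x\bar x\ts\succeq0,\quad \Sigma=(S+I/\Lambda)^{-1},
\]
and let $u=a-b\ts\bar x$. The quadratic part of the exponent equals $-\frac12(\beta u^2+b\ts\Sigma^{-1}b)$. Thus $u$ and $b$ are conditionally independent and Gaussian, and we may write
\[
u=\hat u-\beta^{-1/2}Z,\qquad b=\bar x+D+\Sigma^{1/2}\xi .
\]
Here $\hat u$ and $D$ are $\mathcal G$-measurable, and $(Z,\xi)\sim\Nor(0,I_{p+1})$ is independent of $\mathcal G$.

\paragraph{Step 3: two identities.}
Let $V=\frac12\|b-\bar x\|^2=\frac12\|D+\Sigma^{1/2}\xi\|^2$. Since $a-\frac12\|b\|^2=u+\frac12\|\bar x\|^2-V$,
\begin{equation}\label{eq:id1}
\tilde X:=\frac{T_N}{\kappa^2}-\Big(a-\tfrac12\|b\|^2\Big)=\tau+\beta^{-1/2}Z+V
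\end{equation}
for a $\mathcal G$-measurable $\tau$. Expanding the squares in $\mathcal R$ gives
\[
2\mathcal R+\Lambda^{-2}\|b\|^2=\tr S+\beta\|b-\bar x\|^2 .
\]
Take expectations, and use $\E\|b\|^2=p\Lambda$, $\tr S=\tr\Sigma^{-1}-p/\Lambda$ and $\beta\ge1$. By \eqref{eq:Rbound},
\begin{equation}\label{eq:id2}
\E\big[\tr(\Sigma+\Sigma^{-1})+\|D\|^2\big]\le2\E\mathcal R+\frac{2p}\Lambda\le2p\rho+o(1).
\end{equation}
In particular, $\E V=O(1)$. Since $|\tilde X|\le C\sqrt N+|a|+\|b\|^2$, the variable $\tau$ is integrable.

\paragraph{Step 4: the convolution.}
Let $e_N=\mathrm{err}(T_N)$ on $\mathcal E$. Off $\mathcal E$, let $e_N$ be an independent draw from the conditional law of $\mathrm{err}(T_N)$ given $\mathcal E$. Then $e_N$ has the law of $\mathrm{err}(T_N)$ under $\pi_N$, and $|e_N|\le C\sqrt N$. By \eqref{eq:minab}, $e_N=(\underline\sigma/\sigma^*)\tilde X+o(1)$ uniformly on $\mathcal E$, and $\mathcal E^c$ contributes a negligible amount in $L^1$. Put $\tau'=(\underline\sigma/\sigma^*)\tau$. From \eqref{eq:id1}, $\beta\to1$ and $\E V=O(1)$, we get
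\[
\E|e_N-(\tau'+Z+V)|\to0 .
\]

Now apply Lemma~\ref{lem:factor} conditionally on $\mathcal G$, with $\varrho=\tr(\Sigma+\Sigma^{-1})/(2p)$. The variable $\tau'+Z+V$ has the same law as
\[
Z+\frac{w(\varrho)}2\chi_p^2+\tau_N,\qquad \tau_N=\tau'+V',
\]
where $(\varrho,\tau_N)$ is independent of $(Z,\chi_p^2)$ and $\E V'\le\E V<\infty$. We have $\varrho\ge1$, and $\E\varrho\le\rho+o(1)$ by \eqref{eq:id2}. Hence $\rho\ge1$.

If $\E\varrho\le\rho$, set $\varrho_N=\varrho$. Otherwise set $\varrho_N=1+(\varrho-1)(\rho-1)/(\E\varrho-1)$. In both cases $\varrho_N\ge1$, $\E\varrho_N\le\rho$ and $\E|\varrho_N-\varrho|\to0$. The function $w$ is bounded and uniformly continuous, so replacing $\varrho$ by $\varrho_N$ changes the last display by $o(1)$ in $L^1$. \qed

\subsection{Proof of Corollary~\ref{cor:front}}\label{app:front}

Clipping does not increase any of the losses below and does not reduce coverage. We may thus apply Theorem~\ref{thm:conv} to each statistic.

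\emph{(i)} First let $\ell$ be Lipschitz, and put $F(w)=\min_\tau\E\,\ell(Z+\frac w2\chi_p^2-\tau)$. The function $F$ is convex, being a partial minimum of a jointly convex function. Jensen's inequality given $Z$ shows that $F(w)\ge F(0)$. Hence $F$ is nondecreasing on $[0,\infty)$. Since $w(\cdot)$ is convex and decreasing, $\E w(\varrho_N)\ge w(\rho)$. Jensen's inequality given $(Z,\chi_p^2)$ now yields
\[
\E\,\ell(Y_N)\ge\E\,\ell\Big(Z+\frac{\E w(\varrho_N)}2\chi_p^2+\E\tau_N\Big)\ge F(w(\rho)).
\]
By Theorem~\ref{thm:conv}, the $\pi_N$-average risk of $T_N$ is at least $F(w(\rho))-o(1)$.

For a general loss, use $\ell_k(x)=\inf_y\{\ell(y)+k|x-y|\}$, $k\ge1$. These are Lipschitz losses that increase to $\ell$. The functions $\tau\mapsto\E\,\ell_k(X_\rho-\tau)$ are continuous, coercive and increasing in $k$. Their minima therefore converge to $\min_\tau\E\,\ell(X_\rho-\tau)$. This proves the lower bound for the $\pi_N$-average risk, and hence for the supremum.

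By Theorem~\ref{thm:upper}, along every sequence in $\U_N$ the error of $\hat\mu_N-\tau_\ell\sqrt{\hat v_N/N}$ converges in law to $X_\rho-\tau_\ell$ and has bounded moments of all orders. Its risk thus converges to the bound. For the square loss, the bound is the variance of $X_\rho$, which is $1+p\,w(\rho)^2/2$.

\emph{(ii)} Define the losses $\ell_-(x)=\frac2\alpha x_+-x$ and $\ell_+(x)=\frac2\alpha(-x)_++x$. Then
\[
\sqrt N\,\mathrm{IS}/\sigma^*=\ell_-(\mathrm{err}(T'))+\ell_+(\mathrm{err}(T'')).
\]
The prior $\pi_N$ is the same for both endpoints, so the two lower bounds from (i) add. Differentiation in $\tau$ gives $\tau_{\ell_-}=Q_\rho(1-\alpha/2)$ and $\tau_{\ell_+}=Q_\rho(\alpha/2)$. The endpoints of $I_N$ therefore attain both bounds.

\emph{(iii)} The density of $Y_N$ is at most $1/\sqrt{2\pi}$. For every $\varepsilon>0$, Theorem~\ref{thm:conv} and Markov's inequality give, under $\pi_N$,
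\[
\Prob(|\mathrm{err}(T_N)|\le z)\le\Prob(|Y_N|\le z+\varepsilon)+o(1)\le\E\,\Gamma_z(\varrho_N)+\varepsilon+o(1).
\]
This proves the first inequality. The function $u\mapsto\Prob(|Z+u|\le z)$ is Lipschitz, vanishes at infinity, and has its unique maximum at $0$. As $\chi_p^2$ has no atoms, $\Gamma_z$ is continuous and strictly less than $\Prob(|Z|\le z)$ on $[1,\infty)$. If $\E\varrho\le\rho$, then $\Prob(\varrho\le2\rho)\ge1/2$. Consequently,
\[
\bar\Gamma_z(\rho)\le\tfrac12\max_{[1,2\rho]}\Gamma_z+\tfrac12\Prob(|Z|\le z)<\Prob(|Z|\le z).
\]
By rounding down and bounded convergence, the supremum defining $\bar\Gamma_z$ may be restricted to $\varrho$ with finitely many values. Draw such a $\varrho$ and run Algorithm~\ref{alg:main} at that level. Report $\hat\mu_N-\tau\sqrt{\hat v_N/N}$, where $\tau$ attains $\Gamma_z(\varrho)$. By Proposition~\ref{prop:theta} and Theorem~\ref{thm:upper}, the regret level is at most $\rho$ and the coverage tends to $\E\,\Gamma_z(\varrho)$.

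\emph{(iv)} Suppose not. Then \eqref{eq:budget} holds with a finite $\rho$ along a subsequence. All the preceding arguments apply along that subsequence. The oracle CLT gives $\inf_{\U_N}\Prob(|\mathrm{err}(T_N)|\le z)\to\Prob(|Z|\le z)$, which contradicts (iii). \qed

\subsection{Proof of Theorem~\ref{thm:param}}\label{app:param}

Translate so that the minimizer of $P_0$ is $0$, and let $\varphi$ be the cutoff of Appendix~\ref{app:conv}. Write $\mathsf Q_g$ for the law of the whole experiment when the mean is $\mu^0+g$. The chain rule for the Kullback--Leibler divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathsf Q_0\|\mathsf Q_g)=\sum_{t=1}^N\E_{\mathsf Q_0}\frac{g^2(x_t)}{2\sigma^2(x_t)},
\end{equation}
where terms with $g(x_t)=0$ are zero.

We first show that almost all calls must be very close to the minimizer. Fix $\varepsilon>0$ and let $r=\varepsilon N^{-1/6}$. Let $f_N$ be the expected fraction of calls with $\|x_t\|\le r$ under $\mathsf Q_0$. Consider
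\[
g(x)=\eta\,\sigma^*N^{-1/2}\varphi(x/r).
\]
Its $C^3$ norm is at most $C\eta\varepsilon^{-3}$, so we can fix $\eta>0$ such that the perturbed black-box lies in $\U(\delta)$. Its minimizer is still $0$, since $\nabla g(0)=0$, and its minimum is $\mu^{0*}+\eta\sigma^*/\sqrt N$. By hypothesis, $\sqrt N(T_N-\mu^{0*})/\sigma^*$ converges to $\Nor(0,1)$ under $\mathsf Q_0$ and to $\Nor(\eta,1)$ under $\mathsf Q_g$. The divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. With \eqref{eq:kl}, this gives
\[
\frac{\eta^2}2\le\liminf_N\mathrm{KL}(\mathsf Q_0\|\mathsf Q_g)\le\frac{\eta^2}2\liminf_Nf_N .
\]
Hence $f_N\to1$ for every $\varepsilon>0$.

Such calls carry too little information about the minimizer. Let $\gamma=4LBN^{-1/3}$ and $r'=MN^{-1/6}$, and define
\[
\tilde g(x)=-\gamma\,(e_1\ts x)\,\varphi(x/r').
\]
Its $C^3$ norm is at most $C\gamma/r'^2\le CB/M^2$. Fix $M$ so that this is at most $\delta$. The gradient of $\mu^0+\tilde g$ is $2L$-Lipschitz and has norm $\gamma$ at $0$. The minimizer $\theta_1^*$ of this function therefore satisfies $\|\theta_1^*\|\ge2BN^{-1/3}$. Since $|\tilde g(x)|\le\gamma\min(\|x\|,r')$, \eqref{eq:kl} gives
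\[
\mathrm{KL}(\mathsf Q_0\|\mathsf Q_{\tilde g})\le C\gamma^2N\big[r^2+r'^2(1-f_N)\big]
\le CB^2\big[\varepsilon^2+M^2(1-f_N)\big].
\]
Let $N\to\infty$ and then $\varepsilon\to0$. The divergence tends to zero, and by Pinsker's inequality so does the total variation distance. The events $\{\|\check\theta_N\|<BN^{-1/3}\}$ and $\{\|\check\theta_N-\theta_1^*\|<BN^{-1/3}\}$ are disjoint. Therefore
\[
\mathsf Q_0\big(\|\check\theta_N\|\ge BN^{-1/3}\big)+\mathsf Q_{\tilde g}\big(\|\check\theta_N-\theta_1^*\|\ge BN^{-1/3}\big)\ge1-o(1),
\]
which proves the theorem. \qed

\end{document}
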